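# The Complexity of Logical Obstructions to Distributed Task Computability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the simplicial approach to epistemic logic, a task is proved unsolvable by a *logical obstruction*: a formula that obeys the knowledge gain theorem, is valid in the model of the task, and fails in the model of the protocol. We study obstructions that work for every number of immediate snapshot rounds, in any logic. We exhibit a fixed unsolvable three-agent task all of whose obstructions have an NP-hard model checking problem. Hence, for three or more agents, every wait-free unsolvable task has a polynomial-time obstruction if and only if P = NP. The cause is topological: if a colorless task becomes solvable whenever its output complexes are enlarged to nilpotent ones, then all its obstructions are NP-hard. For loop agreement and its analogues with spheres of any dimension, we show that every other unsolvable task has a polynomial-time obstruction, given by linear equations. In particular, an unsolvable loop agreement task has a polynomial-time obstruction if its loop survives in a nilpotent quotient of the fundamental group, and only NP-hard ones otherwise.

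## 1 Introduction

Goubault, Ledent and Rajsbaum [11] describe protocols and tasks by simplicial models of epistemic logic. A task $\mathcal T$ with inputs $\mathcal I$ is solvable in $r$ immediate snapshot rounds when there is a morphism $\mathcal I[\mathcal{IS}^r]\to\mathcal I[\mathcal T]$. By their *knowledge gain theorem*, a positive formula valid in the target of a morphism is valid in its source. A positive formula that is valid in $\mathcal I[\mathcal T]$ and in no $\mathcal I[\mathcal{IS}^r]$ therefore proves the task unsolvable. For consensus, a formula about common knowledge does this.

The aim of this approach is to explain impossibility as a lack of knowledge. The usual operators turned out to be too weak for some tasks, and stronger ones have been tried. This raises the question of whether some reasonable logic has an obstruction for every unsolvable task. We ask only two things of such a logic. Its obstructions must obey knowledge gain, and each fixed formula must be checkable in time polynomial in the size of the model. The second condition holds for common knowledge, distributed knowledge, fixpoints, counting, and operators defined by homology.

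Our first result is that no such logic exists for three or more agents, unless P = NP. A single task is enough to show this: loop agreement on a complex with fundamental group $S_3$, along a loop of order three. *Every* obstruction to this task is NP-hard to check. Without any complexity assumption, no obstruction to it is definable in finite-variable infinitary logic with counting.

We then locate the boundary. A *relaxation* of a colorless task allows more outputs, and it is *nilpotent* if its output complexes are nilpotent spaces in the relevant dimensions. If all nilpotent relaxations of a colorless task are solvable, then all its obstructions are NP-hard (Theorem 1). In the other direction, we construct a hierarchy $\Phi_1,\Phi_2,\dots$ of polynomial-time properties of models, which begins with common knowledge (Theorem 2). These give a dichotomy for *sphere tasks*, which include loop agreement and $k$-set agreement on $k+1$ values. The dichotomy also holds for three-agent colorless tasks whose output complexes have finite first homology (Theorem 3). On these tasks, unless P = NP, any impossibility that has a polynomial-time obstruction is proved by some $\Phi_d$.

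The lower bound turns a graph into a task whose outputs may depend on the colors of boundedly many vertices of the graph. A coloring of the whole graph maps this task to the original one. If there is no coloring, a long commutator expands into one term for each assignment of colors, and each term is killed by a monochromatic edge. The expansion has exponential length, but it takes place in a complex of polynomial size.

Throughout, an obstruction is one formula that works for all numbers of rounds, and atomic propositions refer to inputs, as in [11]. For a fixed number of rounds, a first-order sentence always suffices.

**Related work.** Earlier limits on the logical method concern particular languages. Equality negation has no obstruction in the logic of common knowledge [6]. Distributed knowledge gives obstructions to one-round set agreement [26], but Hoshino [17] showed that it fails for several rounds with three agents. Nishimura [21] handles several rounds by adding atoms for decisions. His formula is evaluated on a hypothetical decision map, so it lies outside our setting. Chain maps give algebraic impossibility proofs [15], used recently for renaming in [1].

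Loop agreement was classified in [16], and its higher-dimensional versions were studied in [20]. Task solvability is undecidable when the task is the input [9]. Here the task is fixed, and the input is a model.

Using commutators as conjunctions is a classical idea; see Barrington [3]. Gluing powers of a structure along a constraint instance is standard for promise constraint satisfaction [2]. Hardness is known for promise equations over finite groups, where the boundary is commutativity [19], and for finding epimorphisms onto non-nilpotent dihedral groups [8]. In those problems a negative instance lacks certain maps to one finite group. We need the much stronger conclusion that a loop is contractible.

Our upper bound uses Bousfield–Kan completion [4] and polynomial maps on groups [23]. Its closest precursor is Podkorytov's theorem that invariants of finite degree separate homotopy classes of maps into nilpotent spaces of finite type [24].

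## 2 Tasks and obstructions

We fix a set $A$ of $n+1\ge2$ agents. All complexes are finite. We identify a complex with its realization when speaking of continuous maps.

**Simplicial models.** A *simplicial model* is a pure $n$-dimensional complex whose vertices are colored by agents and labeled by sets of atomic propositions. The colors on each simplex are distinct. A *morphism* is a simplicial map that preserves colors and labels.

A task consists of an input model $\mathcal I$, whose vertices are determined by their colors and labels, and an action model $\mathcal T$. The product update $\mathcal I[\mathcal T]$ has a facet for each input facet and each output facet allowed for it. Its labels record the inputs. The model $\mathcal I[\mathcal{IS}^r]$ is the $r$-th standard chromatic subdivision of $\mathcal I$, with each vertex labeled by the input of its agent. The task is *solvable* if there is a morphism $\mathcal I[\mathcal{IS}^r]\to\mathcal I[\mathcal T]$ for some $r$.

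To treat all logics at once, we identify a formula with the class of models in which it is valid.

**Definition 1.** An *obstruction* to $\mathcal T$ is a class $\Phi$ of simplicial models such that:

1. if $M\to M'$ is a morphism and $M'\in\Phi$, then $M\in\Phi$ (knowledge gain);
2. $\mathcal I[\mathcal T]\in\Phi$;
3. $\mathcal I[\mathcal{IS}^r]\notin\Phi$ for all $r$.

The *complexity* of $\Phi$ is that of deciding whether a model, given by its list of facets, belongs to $\Phi$.

A task has an obstruction exactly when it is unsolvable. In that case, the class of models with a morphism to $\mathcal I[\mathcal T]$ is an obstruction in NP.

**Colorless tasks.** Let $V$ be a finite set of values, and let $\mathcal I$ contain all assignments $A\to V$. Let $\mathcal U$ be the set of nonempty subsets of $V$ of size at most $n+1$. A *colorless task* is a family $K=(K_U)_{U\in\mathcal U}$ of nonempty complexes, with $K_U\subseteq K_{U'}$ whenever $U\subseteq U'$. When the set of inputs is $U$, the set of decisions must be a simplex of $K_U$. We write $\mathcal I[K]$ for the model of this task.

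More generally, a *diagram* $D$ is a family of spaces $D_U$ with compatible maps $D_U\to D_{U'}$ for $U\subseteq U'$. Let $\Delta^U$ be the simplex on $U$. A *solution* of $D$ is a family of maps $\Delta^U\to D_U$ that is compatible with the inclusions of faces. A map of diagrams carries solutions to solutions.

Every model $M$ gives a diagram: $M_U$ is generated by the facets of $M$ whose labels describe an assignment $A\to U$. Morphisms give maps of diagrams. Forgetting everything but decisions gives a map of diagrams $\mathcal I[K]_U\to K_U$.

The next two lemmas are standard; see [14, Ch. 4] for the first.

**Lemma 1.** *The diagram of $\mathcal I[\mathcal{IS}^r]$ has a solution. A colorless task $K$ is solvable if and only if the diagram $K$ has a solution.*

*Proof.* The complex $\mathcal I[\mathcal{IS}^r]_U$ subdivides a join of $n+1$ copies of the set $U$, so it is $(n-1)$-connected. A solution can thus be built by induction on $|U|$. Composing it with a morphism to $\mathcal I[K]$ gives a solution of $K$.

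Conversely, compose a solution of $K$ with the map $\mathcal I\to\bigcup_U\Delta^U$ that forgets agents. The mesh of $\mathcal I[\mathcal{IS}^r]$ tends to zero, so for large $r$ this composite has a simplicial approximation. It sends each facet with input set $U$ into $K_U$, and so defines a morphism to $\mathcal I[K]$. ∎

**Lemma 2.** *Let $D\to D'$ be a map of diagrams that is bijective on $\pi_j$ for $0\le j<n$, for all $U$ and all base points. If $D'$ has a solution, so does $D$. Moreover, a diagram of Kan complexes has a solution by simplicial maps if its realization has a solution.*

*Proof.* By induction on $j=|U|-1$, we build a map $\Delta^U\to D_U$ and, if $j<n$, a homotopy from its image in $D'_U$ to the given solution. The map already built on $\partial\Delta^U$ becomes null-homotopic in $D'_U$. It extends to $\Delta^U$ by injectivity on $\pi_{j-1}$. If $j<n$, surjectivity on $\pi_j$ lets us choose the extension so that the homotopy extends too. The same induction works for Kan complexes. Applying it to $D\to\operatorname{Sing}|D|$ gives the last claim. ∎

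**Example 1.** A *sphere task* has $V=\{0,\dots,m\}$ with $2\le m\le n$, and $K_U$ contractible for all $U\ne V$. Choosing maps $\Delta^U\to K_U$ by induction gives a sphere $\lambda:\partial\Delta^V\to K_V$, unique up to homotopy. The task is solvable exactly when $\lambda$ is null-homotopic. By taking a simplicial mapping cylinder, any map from $S^{m-1}$ to a complex can be realized in this way.

For $m=2$, with vertices and simple paths as the smaller complexes, this is *loop agreement*. For $K_V=\partial\Delta^V$ and $K_U=\Delta^U$ it is $m$-set agreement.

**Nilpotent relaxations.** The fundamental group of a space acts on each $\pi_j$, by conjugation when $j=1$. For subgroups $L\le\pi_1$ and $E\le\pi_j$, let $[L,E]$ be generated by the elements $(h\cdot y)y^{-1}$ with $h\in L$ and $y\in E$. Put
$$\Gamma^0\pi_j=\pi_j,\qquad \Gamma^{c+1}\pi_j=[\pi_1,\Gamma^c\pi_j].$$
For $j=1$ this is the lower central series. Continuous maps send $\Gamma^c\pi_j$ into $\Gamma^c\pi_j$.

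**Definition 2.** A complex is *nilpotent* if, for some $c$, we have $\Gamma^c\pi_j=1$ for $1\le j<n$ at all base points. A *relaxation* of $K$ is a colorless task $Z$ with $K_U\subseteq Z_U$ for all $U$. It is *nilpotent* if every $Z_U$ is.

**Lemma 3.** *Let $C$ be a connected complex with $\Gamma^c\pi_i=1$ for $1\le i<j$. Then these groups $\pi_i$ are finitely generated, and $\Gamma^c\pi_j$ is generated by finitely many $\pi_1$-orbits.*

*Proof.* We use induction on $j$. The group $\pi_1$ is finitely generated, and $\Gamma^c\pi_1$ is normally generated by the $(c+1)$-fold commutators of its generators.

Let $j\ge2$. The group $\pi_1$ is nilpotent, so $\mathbb Z[\pi_1]$ is Noetherian [12]. Hence $H_j(\widetilde C)$ is a finitely generated module. The lower homotopy groups are finitely generated, so the kernel of $\pi_j\to H_j(\widetilde C)$ is a finitely generated group, by Serre's Hurewicz theorem [25]. Thus $\pi_j$ is a Noetherian module, and $\Gamma^c\pi_j$ is a finitely generated submodule.

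Finally, if $\Gamma^c\pi_j=1$, then $\pi_j$ is finitely generated over the quotient of $\mathbb Z[\pi_1]$ by the $c$-th power of its augmentation ideal. This quotient is a finitely generated abelian group, and hence so is $\pi_j$. This continues the induction. ∎

For $c\ge1$, we construct a nilpotent relaxation $K^{(c)}$ in $s=(n-1)|\mathcal U|$ steps. Start with $Z=K$. Go through the sets $U$ by nondecreasing size, and for each $U$ through $j=1,\dots,n-1$.

At step $(U,j)$, choose a vertex of $K_U$ as base point in each component of $Z_U$. By Lemma 3, there are finitely many spheres whose orbits generate $\Gamma^c\pi_j(Z_U)$. We take none if this group is trivial. Attach a $(j+1)$-cell along each sphere, in $Z_U$ and in every $Z_{U'}$ with $U'\supseteq U$. We use simplicial mapping cones [13, §2.C], so that the result is again a task.

This step divides $\pi_j(Z_U)$ by $\Gamma^c\pi_j(Z_U)$. It does not change the components or lower homotopy groups of $Z_U$, or the complexes of earlier sets. So the final task $K^{(c)}$ is nilpotent.

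**Lemma 4.** *Let $K=Y^0\to Y^1\to\dots\to Y^s$ be maps of diagrams. Suppose that each $Y^i_U\to Y^{i+1}_U$ kills $\Gamma^c\pi_j$ for $1\le j<n$, at all base points coming from vertices of $K_U$. Then there is a map of diagrams $K^{(c)}\to Y^s$.*

*Proof.* Suppose that the task $Z$ obtained after $i$ steps maps to $Y^i$, extending the map from $K$. The spheres chosen at the next step $(U,j)$ map into $\Gamma^c\pi_j(Y^i_U)$. They are therefore null-homotopic in $Y^{i+1}_U$, and $Z\to Y^{i+1}$ extends over the new cells. ∎

## 3 Hard obstructions

We attach to each graph a task that is at least as strong as $K$ if the graph is 3-colorable. If it is not, the task is at most as strong as a nilpotent relaxation of $K$.

### 3.1 The task of a graph

Let $H$ be a simple graph on $\{1,\dots,N\}$. For a set $S$ of vertices, let $\operatorname{Col}(S)$ be the set of proper 3-colorings of the subgraph induced on $S$. The empty set has one coloring.

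For a finite poset $P$, let $X_k(P)$ be the set of pairs $(S,f)$ with $|S|\le k$ and $f:\operatorname{Col}(S)\to P$. Order it by
$$(S,f)\le(S',f')\iff S\subseteq S'\ \text{ and }\ f(\alpha|_S)\le f'(\alpha)\ \text{ for all }\alpha\in\operatorname{Col}(S').$$
We view posets as complexes whose simplexes are the chains. We have $P=X_0(P)\subseteq X_1(P)\subseteq\cdots$.

Let $P_U$ be the poset of simplexes of $K_U$. As a complex it is the barycentric subdivision of $K_U$. Put $k_0=0$ and $k_{i+1}=18k_i+8$, and define a colorless task
$$K^H_U=X_{k_s}(P_U).$$
The number $k_s$ does not depend on $H$, and $X_k(P)$ has at most $(N+1)^k|P|^{3^k}$ elements. So, for fixed $K$, the model $\mathcal I[K^H]$ is computable from $H$ in polynomial time.

**Lemma 5.** *If $H$ is 3-colorable, there is a morphism $\mathcal I[K^H]\to\mathcal I[K]$.*

*Proof.* Fix a proper coloring $\alpha$ of $H$, and choose one vertex in each simplex of $\bigcup_UK_U$. Replace the decision $(S,f)$ by the chosen vertex of $f(\alpha|_S)$. A chain in $X_{k_s}(P_U)$ gives a chain of simplexes of $K_U$, and all the chosen vertices lie in the largest one. ∎

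### 3.2 Graphs that are not colorable

**Lemma 6.** *Suppose that $H$ is not 3-colorable. For every finite poset $P$, every $*\in P$, and all $k\ge0$ and $j\ge1$, the inclusion $X_k(P)\to X_{18k+8}(P)$ kills $\Gamma^N\pi_j$ at the base point $(\emptyset,*)$.*

*Proof.* Write $X_l=X_l(P)$. The pairs $(S,f)$ with $f$ constantly equal to $*$ form a subposet $B_l$ with least element $(\emptyset,*)$. It is contractible, so we may collapse it and use it as the base point. All maps below are monotone and send these subposets into one another. Two such maps with $\varphi\le\psi$ are homotopic, through a homotopy that also respects these subposets.

*Splitting by cases.* Let $R$ be a single vertex or the two ends of an edge, and put $l'=|R|+l\,|\operatorname{Col}(R)|$. Define a monotone map $\mu:X_l^{\operatorname{Col}(R)}\to X_{l'}$ by
$$\mu\big((S_\beta,f_\beta)_\beta\big)=\Big(R\cup\bigcup_\beta S_\beta,\ \ \alpha\mapsto f_{\alpha|_R}\big(\alpha|_{S_{\alpha|_R}}\big)\Big).$$
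Let $\rho_\beta:X_l\to X_{l'}$ be the restriction of $\mu$ to the factor $\beta$, with the other coordinates set to $(\emptyset,*)$. Thus $\rho_\beta(S,f)=(R\cup S,f')$, where $f'(\alpha)=f(\alpha|_S)$ if $\alpha$ extends $\beta$, and $f'(\alpha)=*$ otherwise.

Since $x\le\mu(x,\dots,x)$, the inclusion $\iota:X_l\to X_{l'}$ is homotopic to the diagonal followed by $\mu$. The homotopy groups of a product are the products of the homotopy groups. Hence
$$\iota_*(y)=\prod_{\beta\in\operatorname{Col}(R)}(\rho_\beta)_*(y)\qquad\text{for }y\in\pi_j(X_l),\ j\ge1. \tag{1}$$

*Expanding the commutator.* Put $\pi=\pi_1(X_{3k+1})$ and $E=\pi_j(X_{3k+1})$. For a vertex $v$ and a color $i$, let $L_{v,i}$ be the normal closure in $\pi$ of $(\rho_{v\mapsto i})_*\pi_1(X_k)$. By (1) with $R=\{v\}$, the image of $\pi_1(X_k)$ lies in $L_v=L_{v,1}L_{v,2}L_{v,3}$, for every $v$. So the image of $\Gamma^N\pi_j(X_k)$ lies in
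$$[L_N,[\,\cdots[L_2,[L_1,E]]\cdots]].$$

If $L$ is normal in $\pi$ and $E'\le E$ is $\pi$-invariant, then $[L,E']$ is an invariant subgroup of $E'$. On such subgroups, the bracket distributes over products in both arguments. The group above is therefore the product of the groups
$$E_\alpha=[L_{N,\alpha(N)},[\,\cdots[L_{1,\alpha(1)},E]\cdots]],$$
where $\alpha$ ranges over all maps $\{1,\dots,N\}\to\{1,2,3\}$. Note that $E_\alpha\subseteq[L_{v,\alpha(v)},E]$ for every $v$.

*Killing each term.* Fix $\alpha$. Since $H$ is not colorable, some edge $R$ has the same color $i$ at both ends. There are six proper colorings $\beta$ of $R$, giving maps $\rho_\beta:X_{3k+1}\to X_{18k+8}$.

For each $\beta$, some end $v$ of $R$ has $\beta(v)\ne i$. The composite $\rho_\beta\circ\rho_{v\mapsto i}$ then takes values in $B_{18k+8}$. Thus $(\rho_\beta)_*$ kills $L_{v,i}$. Being equivariant, it also kills $[L_{v,i},E]$, which contains $E_\alpha$. This holds for all six $\beta$, so by (1) the inclusion $X_{3k+1}\to X_{18k+8}$ kills $E_\alpha$. As $\alpha$ was arbitrary, the lemma follows. ∎

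**Theorem 1.** *Let $K$ be a colorless task whose nilpotent relaxations are all solvable. For every obstruction $\Phi$ to $K$ and every graph $H$,*
$$H\text{ is 3-colorable}\iff\mathcal I[K^H]\in\Phi.$$
*In particular, every obstruction to $K$ is NP-hard.*

*Proof.* If $H$ is colorable, then $\mathcal I[K^H]\in\Phi$ by Lemma 5 and knowledge gain.

Suppose that $H$ is not colorable. By Lemma 6, the diagrams $Y^i_U=X_{k_i}(P_U)$ satisfy the hypothesis of Lemma 4 with $c=N$. So there is a map of diagrams $K^{(N)}\to K^H$. The nilpotent relaxation $K^{(N)}$ has a solution, and hence so does $K^H$. By Lemma 1 there is a morphism $\mathcal I[\mathcal{IS}^r]\to\mathcal I[K^H]$ for some $r$. Its source is not in $\Phi$, so neither is its target. ∎

## 4 Polynomial-time obstructions

We now express solvability as a system of equations in free groups. We then weaken that system to a linear one.

### 4.1 The completion of a task

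For a complex $C$, let $C_\bullet$ be the simplicial set of tuples of vertices that span a simplex. There is a natural homotopy equivalence $|C_\bullet|\to C$. We use the following facts about the loop groupoid of Dwyer and Kan [7], [10, §V.7].

- There is a simplicial groupoid $\mathsf GC$, functorial in $C$, whose objects are the vertices of $C$. The groupoid $(\mathsf GC)_q$ is free on a set of $(q+1)$-simplexes of $C_\bullet$. Its face maps send generators to explicit words of length at most two.
- Each simplicial groupoid $\mathcal G$ has a classifying Kan complex $\overline W\mathcal G$. A $j$-simplex consists of objects $x_0,\dots,x_j$, which are its vertices, and arrows $h_i:x_i\to x_{i-1}$ in $\mathcal G_{j-i}$. Its faces are obtained by applying face maps to these arrows, and omitting one arrow or composing two consecutive ones.
- There is a natural weak equivalence $C_\bullet\to\overline W\mathsf GC$.

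For a finitely generated group $F$, let $F/c$ be its largest quotient that is nilpotent of class at most $c$ and has exponent dividing $c!$. This quotient is finite and functorial. Taking it in every vertex group defines $\mathsf GC/c$. Put
$$\widehat C=\varprojlim_c\ \overline W(\mathsf GC/c).$$
This is the classifying complex of the limit groupoid, so it is a Kan complex. The *completion* of a task $K$ is the diagram $\widehat K=(\widehat{K_U})_U$.

**Lemma 7** (Bousfield–Kan). *If $C$ is a nilpotent complex, then $C_\bullet\to\widehat C$ is bijective on components, and induces the profinite completion on $\pi_j$ for $1\le j<n$. In particular, it is injective on these groups, and bijective on those that are finite.*

*Proof.* Components are unchanged, so assume that $C$ is connected. A vertex group $F$ of $\mathsf GC$ is Kan's loop group of $C_\bullet$ with a maximal tree collapsed. In each degree, $\varprojlim F/c$ is the product over all primes $p$ of the pro-$p$ completions $F^\wedge_p$.

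We use three results from [4]. First, $\overline WF^\wedge_p$ is the $p$-completion of $C$ (IV.4). Second, its homotopy groups in degrees below $n$ depend only on the $(n-1)$-st Postnikov section of $C$ (IV.5). Third, for a nilpotent space with finitely generated homotopy groups, $p$-completion replaces each homotopy group by its pro-$p$ completion (VI.5).

By Lemma 3, the third result applies to that Postnikov section. Finally, a finitely generated nilpotent group is residually finite, and its profinite completion is the product of its pro-$p$ completions. ∎

**Proposition 1.** *Let $Z$ be an unsolvable nilpotent relaxation of $K$. Suppose that $K$ is a sphere task, or that all groups $\pi_j(Z_U)$ with $1\le j<n$ are finite. Then $\widehat K$ has no solution.*

*Proof.* Suppose that $\widehat K$ has a solution. Then so does $\widehat Z$. If the groups are finite, Lemmas 7 and 2 give a solution of $Z$, a contradiction.

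Let $K$ be a sphere task. For $U\ne V$, Lemma 7 shows that $\widehat{K_U}$ is $(n-1)$-connected. By induction on faces, the boundary of the solution is homotopic to $\lambda$ in $\widehat{K_V}$. So $\lambda$ is null-homotopic in $\widehat{K_V}$, and hence in $\widehat{Z_V}$. By injectivity on $\pi_{m-1}$, it is null-homotopic in $Z_V$. A null-homotopy extends $\lambda$ to a solution of $Z$, again a contradiction. ∎

### 4.2 A linear test

Fix an order on $V$, and let $D$ be a diagram of complexes and inclusions. A *placement* $x$ chooses a vertex $x_v$ of $D_{\{v\}}$ for each $v\in V$.

We describe the simplicial solutions of $\overline W\mathsf GD$ with vertices $x$. For each $U=\{u_0<\dots<u_j\}$ and $1\le i\le j$, such a solution has an arrow
$$h_{U,i}:x_{u_i}\to x_{u_{i-1}}\quad\text{in }(\mathsf GD_U)_{j-i}.$$
Let $\operatorname{Arr}(x)$ be the set of all tuples $h=(h_{U,i})$ of such arrows.

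A tuple is a solution when it is compatible with faces. This is a list of equations between parallel arrows, whose number and shape depend only on $V$ and $n$. Write each equation as $e_l(h)=1$ in a vertex group $F_l$, which is a finitely generated free group. Put $F=\prod_lF_l$ and $e=(e_l)_l$. The solutions are then the tuples $h$ with $e(h)=1$. Let $\mathfrak a$ be the augmentation ideal of $\mathbb Z[F]$.

**Definition 3.** For $d\ge1$, the diagram $D$ is *$d$-refuted* if, for every placement $x$, the element $1$ is not an integer linear combination of the elements $e(h)$, $h\in\operatorname{Arr}(x)$, in the ring $\mathbb Z[F]/\mathfrak a^d$. Let $\Phi_d$ be the class of models whose diagram is $d$-refuted.

**Example 2.** For $d=1$ the ring is $\mathbb Z$ and every $e(h)$ equals $1$. So $\Phi_1$ says that $\operatorname{Arr}(x)$ is always empty. For binary inputs, this means that no path joins a facet with all inputs $0$ to a facet with all inputs $1$. Equivalently, at every facet there is a value $i$ such that it is common knowledge that some agent has input $i$. This is the obstruction to consensus in [11].

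We need one more description of $e$. Suppose that $h^0\in\operatorname{Arr}(x)$. Every tuple is uniquely $h^0g$, where $g$ belongs to the product $\Pi$ of the vertex groups at the sources of the arrows. Substitute this in the equations, and move loops to the base objects by conjugating with fixed arrows. We obtain
$$e(h^0g)=b_0\,\theta_1(g)^{\pm1}\,b_1\cdots\theta_t(g)^{\pm1}\,b_t, \tag{2}$$
with constants $b_i\in F$ and homomorphisms $\theta_i:\Pi\to F$. The number $t$ depends only on $V$ and $n$.

**Lemma 8.** *For fixed $V$, $n$ and $d$, membership in $\Phi_d$ is decidable in polynomial time.*

*Proof.* There are polynomially many placements. The groupoids involved are free on graphs of polynomial size. Using spanning forests, we decide whether $\operatorname{Arr}(x)$ is empty. If it is not, we compute $h^0$, free bases of the factors of $\Pi$ and $F$, and the data in (2).

By the Magnus expansion, $\mathbb Z[F]/\mathfrak a^d$ has a $\mathbb Z$-basis of monomials of degree less than $d$ in the elements $y-1$, where $y$ ranges over the chosen generators. Variables from different factors commute. This basis has polynomial size, and the coordinates of a word are computable in polynomial time.

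We claim that the span of all $e(h^0g)$ is generated by those in which $g$ is a word of length less than $d$. Take letters $y_1,\dots,y_q$, each a generator of $\Pi$ or its inverse, with $q\ge d$. For $S\subseteq\{1,\dots,q\}$, let $y_S$ be the corresponding subword. Write $\theta_i(y_l)^{\pm1}=1+z_{i,l}$ with $z_{i,l}\in\mathfrak a$, and expand (2). In the sum
$$\sum_S(-1)^{q-|S|}\,e(h^0y_S),$$
all terms cancel except those that contain a factor $z_{i,l}$ for every $l$. The sum therefore lies in $\mathfrak a^q\subseteq\mathfrak a^d$. This expresses $e(h^0y_1\cdots y_q)$ through shorter words, and the claim follows by induction on $q$.

It remains to solve an integer linear system of polynomial size, which takes polynomial time [18]. ∎

**Theorem 2.** *Let $K$ be a colorless task whose completion has no solution. Then, for all large $d$, the polynomial-time class $\Phi_d$ is an obstruction to $K$.*

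*Proof.* We check the three conditions of Definition 1.

*Knowledge gain.* A simplicial map of diagrams $D\to D'$ sends placements to placements and tuples of arrows to tuples of arrows, compatibly with $e$. It induces homomorphisms of the truncated group rings. So a linear combination equal to $1$ for $D$ gives one for $D'$. Hence, if $D'$ is $d$-refuted, so is $D$.

*The protocol.* Let $M=\mathcal I[\mathcal{IS}^r]$. By Lemmas 1 and 2, the diagram $(\overline W\mathsf GM_U)_U$ has a simplicial solution. Thus $e(h)=1$ for some $x$ and $h$, and $M\notin\Phi_d$.

*The task.* The diagram of $\mathcal I[K]$ maps to $K$, so it suffices to show that $K$ is $d$-refuted. For each $c$, the simplicial solutions of $\overline W(\mathsf GK/c)$ form a finite set. If all these sets were nonempty, their inverse limit would be nonempty, giving a solution of $\widehat K$. So one of them is empty, and we fix that $c$.

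Let $x$ be a placement. If $\operatorname{Arr}(x)$ is empty there is nothing to prove. Otherwise, $e(h^0g)$ is nontrivial in $F/c$ for all $g\in\Pi$. The finite nilpotent groups $F/c$ and $\Pi/c$ are the products of their Sylow subgroups. By (2), the $p$-component of $e(h^0g)$ depends only on the $p$-component of $g$, and the components of $g$ can be chosen independently. Hence there is a single prime $p$ for which the $p$-component of $e(h^0g)$ is nontrivial for all $g$.

Let $Q$ be the Sylow $p$-subgroup of $F/c$, viewed as a quotient of $F$. In $\mathbb F_p[Q]$, the element $1$ is not in the span of the other group elements. The augmentation ideal of $\mathbb F_p[Q]$ is nilpotent, so $\mathbb Z[F]\to\mathbb F_p[Q]$ factors through $\mathbb Z[F]/\mathfrak a^d$ for large $d$. For these $d$, the element $1$ is not a combination of the $e(h)$. There are finitely many placements, so $K$ is $d$-refuted for all large $d$. ∎

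## 5 The reach of the logical method

### 5.1 The dichotomy

**Theorem 3.** *Let $K$ be an unsolvable colorless task. Suppose that $K$ is a sphere task, or that there are three agents and every $H_1(K_U;\mathbb Z)$ is finite.*

1. *If some nilpotent relaxation of $K$ is unsolvable, then some $\Phi_d$ is a polynomial-time obstruction to $K$.*
2. *Otherwise, every obstruction to $K$ is NP-hard.*

*Proof.* Part 2 is Theorem 1. For sphere tasks, part 1 follows from Proposition 1 and Theorem 2.

Now let $n=2$, with every $H_1(K_U;\mathbb Z)$ finite. Let $Z$ be an unsolvable nilpotent relaxation, and choose $c\ge1$ with $\Gamma^c\pi_1(Z_U)=1$ for all $U$. Lemma 4, applied to $K\to Z\to\dots\to Z$, gives a map $K^{(c)}\to Z$. So $K^{(c)}$ is unsolvable.

Only 2-cells were attached to form $K^{(c)}$. Its fundamental groups are therefore nilpotent quotients of those of $K$. They are finitely generated and have finite abelianizations, so they are finite. Proposition 1 and Theorem 2 now apply to $K^{(c)}$ as a relaxation of $K$. ∎

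### 5.2 Applications

**Loop agreement.** Here the criterion depends only on a group and one of its elements.

**Corollary 1.** *Consider loop agreement for at least three agents, with fundamental group $G$ and loop $g\ne1$. If $g$ survives in a nilpotent quotient of $G$, there is a polynomial-time obstruction. Otherwise, every obstruction is NP-hard.*

*Proof.* If $g\in\Gamma^cG$ for all $c$, then the loop is contractible in every nilpotent relaxation, and all of them are solvable.

Suppose instead that $g\notin\Gamma^cG$. The construction of $K^{(c)}$ attaches no cells for $U\neq V$, so $K^{(c)}$ is a loop agreement task. Its group is $G/\Gamma^cG$, in which $g$ survives. So it is unsolvable. In both cases, apply Theorem 3. ∎

For $G=S_3$, the lower central series stops at the subgroup of order three. A loop of order two therefore has a polynomial-time obstruction. A loop of order three, on the same complex, has only NP-hard ones.

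**Higher spheres.** A sphere task whose complex $K_V$ is simply connected, or is a circle, is its own nilpotent relaxation. If it is unsolvable, it thus has a polynomial-time obstruction. This covers $k$-set agreement on $k+1$ values for $2\le k\le n$.

An abelian fundamental group is not enough. Attach a 3-cell to the real projective plane along three times a generator of $\pi_2$. Then $\pi_1=\mathbb Z/2$ acts on $\pi_2=\mathbb Z/3$ by $-1$, so $\Gamma^c\pi_2=\pi_2$ for all $c$. The four-agent sphere task defined by a generator of $\pi_2$ is unsolvable, and all its obstructions are NP-hard.

**Complete logics.** We return to the opening question, for arbitrary tasks.

**Corollary 2.** *For two agents, every unsolvable task has a polynomial-time obstruction. For any fixed number of agents greater than two, this holds if and only if P = NP.*

*Proof.* For two agents, take the class of models $M$ that receive no morphism from any $\mathcal I[\mathcal{IS}^r]$. The model $\mathcal I[\mathcal{IS}^r]$ replaces each edge of $\mathcal I$ by a path of length $3^r$. So a morphism exists for some $r$ exactly when the vertices of $\mathcal I$ can be placed in $M$, preserving colors and labels, so that the ends of each edge are joined by a path with the labels of that edge. Short paths can be padded by going back and forth. Since $\mathcal I$ is fixed, this is decidable in polynomial time.

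For more agents, if P = NP, take the class of models with a morphism to $\mathcal I[\mathcal T]$. Conversely, a polynomial-time obstruction for the loop of order three in $S_3$ implies P = NP, by Corollary 1. ∎

**Logics with counting.** View a model as a Kripke structure, whose elements are its facets. Let $C^\omega_{\infty\omega}$ be infinitary logic with counting quantifiers and finitely many variables per sentence. On finite structures it contains the epistemic $\mu$-calculus with distributed knowledge, and fixpoint logic with counting.

**Corollary 3.** *If all nilpotent relaxations of a colorless task $K$ are solvable, then no obstruction to $K$ is definable in $C^\omega_{\infty\omega}$.*

*Proof.* A facet of $\mathcal I[K^H]$ consists of an input assignment and $n+1$ pairs $(S,f)$. It is coded by a tuple of vertices of $H$ of bounded length, together with a tag from a fixed finite set. Validity of a code, equality of facets, indistinguishability and labels depend only on the tags and on the equalities and edges among these vertices.

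Thus $H\mapsto\mathcal I[K^H]$ is a first-order interpretation with a quotient, on graphs with at least two vertices. The logic $C^\omega_{\infty\omega}$ is closed under such interpretations [22]. By Theorem 1, a definable obstruction would make 3-colorability definable in $C^\omega_{\infty\omega}$. Dawar proved that it is not [5]. ∎

The logic allows infinite conjunctions. So the corollary also excludes using a different formula for each number of rounds, if each obeys knowledge gain and their numbers of variables are bounded.

## 6 Conclusions

We have shown that, unless P = NP, no logic with polynomial-time model checking has an all-rounds obstruction for every wait-free unsolvable task. For sphere tasks, the impossibilities that such logics can prove are exactly those that persist in a nilpotent relaxation. One hierarchy of linear tests proves all of them.

Our classification does not cover every task. For general colorless tasks, Theorems 1 and 2 leave open the case where some nilpotent relaxation is unsolvable but the completion has a solution. This resembles an integer equation that is solvable modulo every integer and yet has no solution, and we expect arithmetic to enter. For tasks that are not colorless, the links of the output complex also matter, and the characterization in [1] may be a starting point. It would also be useful to find a modal syntax for $\Phi_d$ when $d\ge2$.
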